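\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{lmodern}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rn}{\RR^{n}}
\newcommand{\Rp}{\RR^{n}_{+}}
\newcommand{\bn}{\bar n}
\newcommand{\Pmat}{\mathbf{P}}
\newcommand{\Pzero}{\mathbf{P}_0}
\newcommand{\Qzero}{\mathbf{Q}_0}
\newcommand{\Ezero}{\mathbf{E}_0}
\newcommand{\Ezerof}{\mathbf{E}_0^{f}}
\newcommand{\symd}{\mathbin{\triangle}}
\DeclareMathOperator{\sol}{sol}
\DeclareMathOperator{\Card}{Card}
\DeclareMathOperator{\supp}{supp}

\title{Counting Solutions on Translated Orthants\\ and a Nonlinear Form of Stone's Conjecture}
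\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stone's conjecture of 1981, recently proved by Miri and Effati, says that fully semimonotone $\Qzero$-matrices are $\Pzero$-matrices. We extend it to continuous maps. For a continuous $f:\Rp\to\Rn$ consider the complementarity problems $z\ge a$, $f(z)\ge b$, $(z-a)^t(f(z)-b)=0$, in which both $a\ge0$ and $b$ vary. We prove that if almost every feasible problem has exactly one solution, then $f$ is a $\Pzero$-function. No differentiability or growth condition is assumed, and the linear case is Stone's conjecture. The proof is an inclusion--exclusion count over the vertices of a box. Consequences: if almost every problem has at most one solution and every strictly feasible problem is solvable, then the solution sets of the strictly feasible problems are compact, connected and upper semicontinuous; every problem has exactly one solution if and only if $f$ is a $\Pmat$-function and $\|\min(z,f(z))\|\to\infty$ as $\|z\|\to\infty$; and if a fully semimonotone matrix has a negative principal minor on $\kappa$, then every $q\ge0$ with $q_\kappa=0$ is a limit of feasible but unsolvable constant vectors. Examples show that $a$ cannot be held fixed, and that even the linear statement fails when the orthant is replaced by a suitable (non-pointed) polyhedral cone.
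\end{abstract}

\noindent\textbf{Keywords:} Complementarity problem, Stone's conjecture, Fully semimonotone matrices, $\Pzero$-functions, Inclusion--exclusion, Stability

\noindent\textbf{MSC Classification:} 90C33, 15B48, 47H11

\section{Introduction}
\label{sec:intro}

Let $f:\Rp\to\Rn$ be continuous. For $a\in\Rp$ and $b\in\Rn$ put
\begin{align}
 F_f(a,b)&=\{\,z\ge a : f(z)\ge b\,\},\\
 S_f(a,b)&=\{\,z\in F_f(a,b) : (z-a)^t(f(z)-b)=0\,\}.
\end{align}
The points of $S_f(a,b)$ are the solutions of the \emph{complementarity problem} $(a,b)$, which is posed on the translated orthant $a+\Rp$. The problem is \emph{feasible} if $F_f(a,b)\neq\emptyset$, and \emph{strictly feasible} if $f(z)>b$ for some $z\ge a$. If $f(z)=Az$, the translation can be absorbed in the constant term: $S_f(a,b)=a+S(q,A)$, where $q=Aa-b$ and $S(q,A)$ is the solution set of the linear complementarity problem (LCP) $z\ge0$, $Az+q\ge0$, $z^t(Az+q)=0$.

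A basic question of the subject is what existence and uniqueness of solutions say about the map. For matrices, unique solvability for all $q$ is equivalent to positivity of all principal minors \cite{STW1958}. Both requirements have a weak form. The class $\Qzero$ asks for solutions of feasible problems only. The class $\Ezerof$ of fully semimonotone matrices \cite{CottleStone1983} asks for uniqueness only in the interiors of the full-dimensional complementary cones. Stone \cite{Stone1981} conjectured that the two weak forms force all principal minors to be nonnegative:
\begin{equation}
 \label{eq:stone}
 \Ezerof\cap\Qzero\subseteq\Pzero .
\end{equation}

Murthy and Parthasarathy \cite[Theorem~4.9]{MP1995} proved \eqref{eq:stone} for $n\le4$. Ghosh \cite[Theorem~3.3]{Ghosh2026} showed that in $\Ezerof$ the sign of a nonzero principal minor is preserved along any chain of nonzero minors in which one index changes at a time. In \cite[Section~5]{Ghosh2026} feasible unsolvable problems are built from a minimal negative minor of order two or three, and in two of three cases of order four. Cao \cite{Cao2026} reached $n\le6$. Finally, Miri and Effati \cite[Theorem~4.5]{MiriEffati} proved \eqref{eq:stone} for all $n$. They show that the strongly degenerate complementary cones of dimension $n-1$ lie on the boundary of the convex cone of feasible $q$, so that the LCP degree is constant at the generic points of that cone.

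On the nonlinear side, $\Pmat$- and $\Pzero$-functions were introduced by Mor\'e and Rheinboldt \cite{MoreRheinboldt1973}. The $\Pzero$ property is the standing hypothesis of the theory of connectedness, stability and regularization \cite{Facchinei1998,GowdaSznajder1999,RavindranGowda2000}. Megiddo and Kojima \cite{MegiddoKojima1977} characterized the maps for which $(0,b)$ has a unique solution for every $b$. Such maps need not be $\Pzero$-functions (Example~\ref{ex:fixed}), so a nonlinear form of \eqref{eq:stone} has to let $a$ vary too. We consider two conditions, in which ``almost every'' refers to Lebesgue measure on $\Rp\times\Rn$:
\begin{itemize}[leftmargin=1.5cm]
 \item[(U)] for almost every $(a,b)$, the set $S_f(a,b)$ has at most one element;
 \item[(Q)] for almost every $(a,b)$, if $F_f(a,b)\ne\emptyset$ then $S_f(a,b)\ne\emptyset$.
\end{itemize}
For $f(z)=Az$ they mean exactly $A\in\Ezerof$ and $A\in\Qzero$ (Proposition~\ref{prop:linear}). Our main result is the following.

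\begin{theorem}[Stone's conjecture for continuous maps]
 \label{thm:main}
 A continuous map $f:\Rp\to\Rn$ that satisfies \textup{(U)} and \textup{(Q)} is a $\Pzero$-function.
\end{theorem}

\paragraph{Contributions.}
The tools of the linear proofs are not available here. There are no pivots, and the set of feasible data need not be convex. Solutions can escape to infinity along a hypersurface in the interior of that set (Example~\ref{ex:escape}). Even for polynomial $f$, one cannot apply \eqref{eq:stone} to the Jacobian matrices, since they need not lie in $\Qzero$ (Example~\ref{ex:jacobian}). From \cite{Ghosh2026} we keep the plan of starting at a minimal violation and making the constants outside it very large. The step from there to an unsolvable problem is made by counting.
\begin{itemize}
 \item \emph{Counting identities} (Lemma~\ref{lem:count}). Under (U), and for generic data, the number of solutions of a box-constrained problem is a signed sum of numbers of solutions on translated orthants.
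 \item \emph{The nonlinear theorem} (Theorem~\ref{thm:obstruction}, Proposition~\ref{prop:converse}). Under (U), a failure of the $\Pzero$ property yields a finite list of problems, one of which is feasible and unsolvable. This gives Theorem~\ref{thm:main}. Conversely, continuous $\Pzero$-functions satisfy (U). So under (Q), condition (U) is equivalent to the $\Pzero$ property.
 \item \emph{A local theorem for matrices} (Theorem~\ref{thm:local}, Corollary~\ref{cor:signs}). Let $A\in\Ezerof$, and suppose that feasibility implies solvability near a single vector $q\ge0$. Then all principal minors indexed within the zero set of $q$ are nonnegative. The case $q=0$ is \eqref{eq:stone}.
 \item \emph{Stability} (Theorem~\ref{thm:stable}, Corollary~\ref{cor:STW}). If (U) holds and every strictly feasible problem is solvable, then the solution sets of these problems are compact, connected and upper semicontinuous. We also characterize the continuous maps for which every problem $(a,b)$ has exactly one solution.
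 \item \emph{Limits} (Section~\ref{sec:examples}). The analogue of \eqref{eq:stone} is false for a linear map on a non-pointed polyhedral cone in $\RR^7$.
\end{itemize}

Section~\ref{sec:prelim} collects definitions and facts about boxes. Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}. Sections~\ref{sec:matrices} and~\ref{sec:stability} treat matrices and stability, Section~\ref{sec:examples} gives the examples, and Section~\ref{sec:discussion} ends with an open question.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
Throughout, $f:\Rp\to\Rn$ is continuous. Inequalities, minima and maxima of vectors are taken componentwise.
\begin{itemize}[leftmargin=2.2cm]
 \item[$\bn$] the set $\{1,\dots,n\}$; for $\alpha\subseteq\bn$ we write $\bar\alpha$ for its complement and $z_\alpha$ for the corresponding subvector of $z$.
 \item[$\Card$] the number of elements of a set.
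 \item[{$[\,\cdot\,]$}] $1$ if the enclosed statement is true, and $0$ if it is false.
 \item[$e$] the vector of ones; $e_i$ is the $i$th coordinate vector.
\end{itemize}

\subsection{Function classes, boxes and grids}

\begin{definition}
 \label{def:classes}
 A \emph{reversal} of $f$ is a pair of distinct points $x,y\in\Rp$ such that
 \[
  (x_i-y_i)\bigl(f_i(x)-f_i(y)\bigr)<0\qquad\text{whenever }x_i\ne y_i .
 \]
 Its \emph{support} is $\{i:x_i\neq y_i\}$. The map $f$ is
 \begin{enumerate}[label=(\alph*)]
  \item a \emph{$\Pzero$-function} if it has no reversal;
  \item \emph{semimonotone} if it has no reversal with $x\le y$;
  \item a \emph{$\Pmat$-function} if $\max_i(x_i-y_i)(f_i(x)-f_i(y))>0$ for all $x\ne y$.
 \end{enumerate}
\end{definition}
For $f(z)=Az$ these conditions describe the matrix classes $\Pzero$, $\Ezero$ and $\Pmat$ \cite[Chapter~3]{CPS1992}.

\begin{definition}[Boxes]
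 An \emph{$\alpha$-box} is a set $B=[a,c]=\{z:a\le z\le c\}\subset\Rp$ with $a_\alpha<c_\alpha$ and $a_{\bar\alpha}=c_{\bar\alpha}$. We write $\sol(B,b)$ for the set of $z\in B$ such that, for all $i\in\alpha$,
 \begin{equation}
  \label{eq:box}
  z_i>a_i\ \Longrightarrow\ f_i(z)\le b_i,\qquad z_i<c_i\ \Longrightarrow\ f_i(z)\ge b_i .
 \end{equation}
 Such a point is \emph{strict} if $f_i(z)\ne b_i$ for all $i\in\alpha$; it is then a vertex of $B$.
\end{definition}

The set $\sol(B,b)$ depends on $b$ only through $b_\alpha$. If $x,y$ is a reversal with support $\alpha$, and $b_i$ lies strictly between $f_i(x)$ and $f_i(y)$ for each $i\in\alpha$, then $x$ and $y$ are strict points of $\sol(B,b)$ for $B=[\min(x,y),\max(x,y)]$.

The next lemma is standard degree theory. Part (ii) is the usual three-solutions argument, and (iii) is known from \cite{Facchinei1998,GowdaSznajder1999,RavindranGowda2000}. We include the short proof.

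\begin{lemma}[Box problems]
 \label{lem:box}
 Let $B$ be an $\alpha$-box and $b\in\Rn$.
 \begin{enumerate}[label=(\roman*)]
  \item $\sol(B,b)$ is nonempty and compact.
  \item If it has two strict points, then it has a third point.
  \item If $B$ contains no reversal, then $\sol(B,b)$ is connected.
 \end{enumerate}
\end{lemma}
\begin{proof}
 We may assume $\alpha\ne\emptyset$ and regard $B$ as a subset of $\RR^\alpha$. Let $\Pi$ be the projection onto $B$, and put $g=f_\alpha-b_\alpha$ and $H_g(z)=z-\Pi(z-g(\Pi z))$. The zero set of $H_g$ is $\sol(B,b)$. Since $H_g$ differs from the identity by a bounded map, its Brouwer degree at $0$ on a large ball is $1$. This gives (i).

 Near a strict point $v$ we have $H_g(z)=z-v$, so $v$ is an isolated zero of index $1$. Two such points contribute $2$, which gives (ii).

 For (iii), let $x\in\sol(B,b)$ and put $g^\varepsilon(z)=g(z)+\varepsilon(z-x)$ with $\varepsilon>0$. Then $x$ is a zero of $H_{g^\varepsilon}$. Any other zero $z$ would satisfy $(z_i-x_i)(g_i^\varepsilon(z)-g^\varepsilon_i(x))\le0$ for all $i\in\alpha$, and $x,z$ would be a reversal. So $x$ is the only zero. Suppose that $\sol(B,b)$ is the union of two disjoint nonempty compact sets $C_1,C_2$. Let $\Omega$ be a bounded open neighbourhood of $C_1$ whose closure misses $C_2$. For small $\varepsilon$, the maps $H_g$ and $H_{g^\varepsilon}$ have the same degree on $\Omega$. Choosing $x\in C_1$ shows that this degree is $1$, and choosing $x\in C_2$ shows that it is $0$, a contradiction.
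\end{proof}

A \emph{grid} is a set $X\times Y$, where $X=X_1\times\dots\times X_n$, $Y=Y_1\times\dots\times Y_n$, each $X_i$ is dense in $\RR_+$ and each $Y_i$ is dense in $\RR$. We put $Y_\alpha=\prod_{i\in\alpha}Y_i$. A \emph{grid box} is a box $[a,c]$ with $a,c\in X$. By continuity, any reversal can be moved into $X$ without changing its support or the signs of the differences $x_i-y_i$.

\begin{lemma}[Grids]
 \label{lem:grid}
 Every null set in $\Rp\times\Rn$ is disjoint from some grid.
\end{lemma}
\begin{proof}
 Let each $X_i$ be a sequence of standard exponential random variables and each $Y_i$ a sequence of standard normal ones, all independent. Almost surely all these sequences are dense. Each of the countably many points of $X\times Y$ has an absolutely continuous distribution, so almost surely none of them lies in the null set.
\end{proof}

\section{Counting solutions on translated orthants}
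\label{sec:main}

Up to and including Theorem~\ref{thm:obstruction}, we assume that $X\times Y$ is a grid with
\begin{equation}
 \label{eq:unique}
 \Card S_f(a,b)\le1\qquad\text{for all }(a,b)\in X\times Y .
\end{equation}
Under (U) such a grid exists, by Lemma~\ref{lem:grid}.

\begin{lemma}[Semimonotonicity]
 \label{lem:semi}
 If \eqref{eq:unique} holds, then $f$ is semimonotone.
\end{lemma}
\begin{proof}
 Suppose not. Among the reversals $x\le y$, choose one whose support $\alpha$ is minimal under inclusion, and move it into $X$. Put $B=[x,y]$. Choose $b\in Y$ with $f_\alpha(y)<b_\alpha<f_\alpha(x)$ and $b_i<\min_Bf_i$ for $i\notin\alpha$. By Lemma~\ref{lem:box}(ii) there is $z\in\sol(B,b)$ different from $x$ and $y$.

 If $z_i>x_i$, then $f_i(z)\le b_i<f_i(x)$. So $x\le z$ is a reversal, and minimality gives $z_\alpha>x_\alpha$. In the same way $z\le y$ is a reversal and $z_\alpha<y_\alpha$. Hence $f_\alpha(z)=b_\alpha$. Now both $x$ and $z$ belong to $S_f(x,b)$, contrary to \eqref{eq:unique}.
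\end{proof}

Given $b$, put $\lambda_i(s;z)=[\,\min(z_i-s,\,f_i(z)-b_i)=0\,]$, so that
\[
 [\,z\in S_f(a,b)\,]=\prod_{i=1}^n\lambda_i(a_i;z).
\]
For an $\alpha$-box $B=[a,c]$ and $i\in\alpha$, let
\begin{equation}
 \label{eq:delta}
 \delta_i(z)=\lambda_i(a_i;z)-\lambda_i(c_i;z)=
 \begin{cases}
  1&\text{if }z_i=a_i\text{ and }f_i(z)\ge b_i,\\
  1&\text{if }a_i<z_i<c_i\text{ and }f_i(z)=b_i,\\
  -1&\text{if }z_i=c_i\text{ and }f_i(z)>b_i,\\
  0&\text{otherwise.}
 \end{cases}
\end{equation}
In particular $\delta_i(z)=0$ unless $a_i\le z_i\le c_i$. Solutions with a large $i$th coordinate therefore cancel in the difference. This is why no bound on the solutions will be needed.

\begin{definition}[Charge]
 The \emph{charge} of a grid $\alpha$-box $B$ at $b\in Y$ is
 \[
  \Delta(B,b)=\sum_{z\in B}\ \prod_{i\in\alpha}\delta_i(z).
 \]
 It depends only on $b_\alpha$, and we also write it as $\Delta(B,b_\alpha)$. If $\alpha=\emptyset$, it equals $1$.
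\end{definition}

For $\beta\subseteq\alpha$, let $v^\beta$ be the vertex of $B$ that agrees with $c$ on $\beta$ and with $a$ elsewhere. Let $B_\beta$ be the $\beta$-box $\{z\in B:z_{\bar\beta}=c_{\bar\beta}\}$.

\begin{lemma}[Counting identities]
 \label{lem:count}
 Assume \eqref{eq:unique}. Let $B=[a,c]$ be a grid $\alpha$-box and let $b\in Y$. The sum defining $\Delta(B,b)$ has finitely many nonzero terms, and the following hold.
 \begin{enumerate}[label=(\roman*)]
  \item If $b_i<\min_Bf_i$ for all $i\notin\alpha$, then
  \[
   \Delta(B,b)=\sum_{\beta\subseteq\alpha}(-1)^{\Card\beta}\,\Card S_f(v^\beta,b).
  \]
  \item $\sol(B,b)$ is finite, and $\Card\sol(B,b)=\sum_{\beta\subseteq\alpha}\Delta(B_\beta,b)$.
  \item If a hyperplane $z_j=s$, with $s\in X_j$ and $a_j<s<c_j$, cuts $B$ into the $\alpha$-boxes $B'$ and $B''$, then $\Delta(B,b)=\Delta(B',b)+\Delta(B'',b)$.
 \end{enumerate}
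\end{lemma}
\begin{proof}
 (i) Expanding the product gives, for every $z\in\Rp$,
 \begin{equation}
  \label{eq:expand}
  \prod_{i\in\alpha}\delta_i(z)\prod_{i\notin\alpha}\lambda_i(a_i;z)
  =\sum_{\beta\subseteq\alpha}(-1)^{\Card\beta}\,[\,z\in S_f(v^\beta,b)\,].
 \end{equation}
 By \eqref{eq:unique}, this is nonzero for only finitely many $z$. Let $z$ be such a point. Then $a_\alpha\le z_\alpha\le c_\alpha$ and $z_{\bar\alpha}\ge a_{\bar\alpha}$. So $y=(z_\alpha,a_{\bar\alpha})$ lies in $B$, and $y\le z$. If $z_i>y_i$, then $i\notin\alpha$ and $f_i(z)=b_i<f_i(y)$. Lemma~\ref{lem:semi} now forces $z=y$, so $z\in B$. On $B$ the second product in \eqref{eq:expand} equals $1$. Summing over $z$ proves (i). It also proves finiteness for every $b\in Y$, because $b_{\bar\alpha}$ can be lowered without changing the terms of $\Delta(B,b)$.

 (ii) For $z\in B$ and $i\in\alpha$, formula \eqref{eq:delta} shows that $\delta_i(z)+[z_i=c_i]$ is $1$ if \eqref{eq:box} holds at $i$, and $0$ otherwise. Hence
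 \[
  [\,z\in\sol(B,b)\,]=\prod_{i\in\alpha}\bigl(\delta_i(z)+[z_i=c_i]\bigr)
  =\sum_{\beta\subseteq\alpha}[\,z\in B_\beta\,]\prod_{i\in\beta}\delta_i(z).
 \]
 Sum over $z\in B$.

 (iii) The factor $\delta_j$ of $B$ is the sum of the corresponding factors of $B'$ and $B''$. Within $B$, each of these vanishes outside its own box. The other factors are the same for all three boxes.
\end{proof}

Call $\alpha$ \emph{critical} if it is minimal, under inclusion, among the supports of the reversals of $f$.

\begin{lemma}[Location of the charge]
 \label{lem:location}
 Assume \eqref{eq:unique}. Let $\alpha$ be critical, let $B$ be a grid $\alpha$-box and let $b\in Y$.
 \begin{enumerate}[label=(\roman*)]
  \item $\Delta(B,b)=\Card\sol(B,b)-1$.
  \item If $f_\alpha(z)\ne b_\alpha$ for all $z\in B$, then $\Delta(B,b)=0$.
 \end{enumerate}
\end{lemma}
\begin{proof}
 Let $B'$ be a grid $\beta$-box with $\beta\subsetneq\alpha$. It contains no reversal, so $\sol(B',b)$ is nonempty and connected by Lemma~\ref{lem:box}. This set is also finite, so it is a single point. By Lemma~\ref{lem:count}(ii) and induction on $\Card\beta$,
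 \begin{equation}
  \label{eq:lower}
  \Delta(B',b)=[\,\beta=\emptyset\,]\qquad\text{for every grid $\beta$-box $B'$ with }\beta\subsetneq\alpha .
 \end{equation}
 Applying Lemma~\ref{lem:count}(ii) to $B$ now gives (i).

 For (ii), use compactness to cut $B$ into grid $\alpha$-boxes so small that on each of them some $f_j-b_j$, $j\in\alpha$, has no zero. By Lemma~\ref{lem:count}(iii) it is enough to treat one such box $[a',c']$. If $f_j<b_j$ on it, then $\delta_j=0$ there. If $f_j>b_j$ on it, then $\delta_j(z)=[z_j=a'_j]-[z_j=c'_j]$. Its charge is then the difference of the charges of two $(\alpha\setminus\{j\})$-boxes, which is $0$ by \eqref{eq:lower}.
\end{proof}

We can now produce an unsolvable problem. We follow the charge as $b_\alpha$ increases. If all feasible problems were solvable, the orthant counts in Lemma~\ref{lem:count}(i) would be monotone functions with values $0$ and $1$, and such functions cannot change often enough to keep up with it.

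\begin{theorem}[Unsolvable problems at a critical set]
 \label{thm:obstruction}
 Assume \eqref{eq:unique} and let $\alpha$ be critical. There are a finite set $T\subset X\times Y_\alpha$ and a number $m$ with the following property. For every $d\in Y_{\bar\alpha}$ whose entries are all less than $m$, there is $(v,u)\in T$ such that the problem $(v,(u,d))$ is feasible and has no solution.
\end{theorem}
Here $(u,d)$ is the vector $b$ with $b_\alpha=u$ and $b_{\bar\alpha}=d$. If $\alpha=\bn$, then $d$ is absent.
\begin{proof}
 \emph{Step 1: a moving charge.} Take a reversal $x,y\in X$ with support $\alpha$. Put $B=[a,c]=[\min(x,y),\max(x,y)]$ and $m=\min_i\min_Bf_i$. Choose an infinite sequence $u^0<u^1<u^2<\cdots$ in $Y_\alpha$ such that every $u^k_i$ lies strictly between $f_i(x)$ and $f_i(y)$. Then $x,y\in\sol(B,u^k)$, so $\Delta(B,u^k)\ge1$ by Lemma~\ref{lem:location}(i). By part (ii) of that lemma there is $z^k\in B$ with
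 \[
  f_\alpha(z^k)=u^k .
 \]
 There is only one such point in $B$, since any such point solves $(a,(u^k,d))$ for every $d$ as in the statement.

 \smallskip\noindent\emph{Step 2: an increasing coordinate.} Pass to a subsequence along which each coordinate of $z^k$ is either strictly increasing or nonincreasing. Suppose that all coordinates are nonincreasing. Then $z^1\le z^0$, these points agree outside $\alpha$, and $f_\alpha(z^1)>f_\alpha(z^0)$. This contradicts Lemma~\ref{lem:semi}. So $z^k_j$ is strictly increasing for some $j\in\alpha$.

 Choose $s_k\in X_j$ with $z_j^k<s_k<z_j^{k+1}$, and for $k\ge1$ put
 \[
  B^k=\{\,z\in B: s_{k-1}\le z_j\le s_k\,\}.
 \]
 The hyperplanes $z_j=s_{k-1}$ and $z_j=s_k$ cut $B$ into three grid $\alpha$-boxes, and the two outer ones do not contain $z^k$. By Lemmas~\ref{lem:count}(iii) and~\ref{lem:location}(ii),
 \begin{equation}
  \label{eq:charged}
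  \Delta(B^k,u^k)=\Delta(B,u^k)\ge1\qquad(k\ge1).
 \end{equation}
 Let $N=2^{\Card\alpha-1}+1$, and let $T$ consist of the pairs $(v,u^k)$, where $1\le k\le N$ and $v$ is a vertex of $B^k$.

 \smallskip\noindent\emph{Step 3: counting.} Fix $d$, and suppose that each feasible problem $(v,(u,d))$ with $(v,u)\in T$ has a solution. By \eqref{eq:unique}, for $(v,u)\in T$ the number of solutions then equals
 \[
  \varphi(v,u)=[\,F_f(v,(u,d))\ne\emptyset\,].
 \]
 The function $\varphi$ is nonincreasing in $v$ and in $u$. For $\beta\subseteq\alpha\setminus\{j\}$, let $v^\beta(s)$ be the vertex $v^\beta$ of $B$ with its $j$th coordinate replaced by $s$. For $1\le k\le N$, Lemma~\ref{lem:count}(i) gives
 \begin{equation}
  \label{eq:drops}
  \Delta(B^k,u^k)=\sum_{\beta\subseteq\alpha\setminus\{j\}}(-1)^{\Card\beta}
  \Bigl(\varphi\bigl(v^\beta(s_{k-1}),u^k\bigr)-\varphi\bigl(v^\beta(s_k),u^k\bigr)\Bigr).
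 \end{equation}
 For fixed $\beta$, the sequence
 \[
  \varphi(v^\beta(s_0),u^1),\quad\varphi(v^\beta(s_1),u^1),\quad\varphi(v^\beta(s_1),u^2),\quad\varphi(v^\beta(s_2),u^2),\quad\dots
 \]
 is nonincreasing and takes values in $\{0,1\}$. So the term of \eqref{eq:drops} indexed by $\beta$ is nonzero for at most one $k$. There are only $N-1$ sets $\beta$. Hence for some $k\le N$ all terms vanish, contrary to \eqref{eq:charged}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
 By Lemma~\ref{lem:grid}, there is a grid on which \eqref{eq:unique} holds and every feasible problem is solvable. If $f$ had a reversal, it would have a critical set. Theorem~\ref{thm:obstruction} would then give a feasible unsolvable problem on this grid.
\end{proof}

The converse is much easier and does not use (Q).

\begin{proposition}[Converse]
 \label{prop:converse}
 Every continuous $\Pzero$-function satisfies \textup{(U)}.
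\end{proposition}
\begin{proof}
 We first show, by induction on $\Card\alpha$, that for every $\alpha$-box $B=[a,c]$ the set $\sol(B,b)$ is a single point for almost all $b_\alpha$. This is clear for $\alpha=\emptyset$. For $j\in\alpha$ and rational $s\in(a_j,c_j)$, let $E_{j,s}$ be the closed set of those $b_\alpha$ for which $\sol(B,b)$ has a point $z$ with $z_j=s$. Such a point solves the problem on the smaller box $B\cap\{z_j=s\}$, which does not involve $b_j$, and it satisfies $f_j(z)=b_j$. By induction, almost every line parallel to the $j$th axis meets $E_{j,s}$ at most once. So $E_{j,s}$ is null. If $\sol(B,b)$ has two points, then $b_\alpha$ lies in some $E_{j,s}$, because $\sol(B,b)$ is connected. This completes the induction.

 Any two points of $S_f(a,b)$ belong to $\sol([a,a+ke],b)$ for a large integer $k$. So for each $a$, the set of $b$ with $\Card S_f(a,b)\ge2$ is null. The set of all such pairs $(a,b)$ is $\sigma$-compact, hence measurable, and Fubini's theorem gives (U).
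\end{proof}

\section{Fully semimonotone matrices}
\label{sec:matrices}

If $\det A_{\beta\beta}\ne0$, the system $w=Az+q$ can be solved for $(z_\beta,w_{\bar\beta})$:
\[
 (z_\beta,w_{\bar\beta})=A^\beta\,(w_\beta,z_{\bar\beta})+q^\beta .
\]
The matrix $A^\beta$ is a \emph{principal pivotal transform} of $A$; we put $\det A_{\emptyset\emptyset}=1$ and $A^\emptyset=A$. The map $q\mapsto q^\beta$ is a linear bijection, and the feasible points and solutions of $(q,A)$ correspond bijectively to those of $(q^\beta,A^\beta)$. By definition, $A\in\Ezerof$ if every $A^\beta$ is semimonotone. In that case every $A^\beta$ is again in $\Ezerof$. We also use the classical formula
\begin{equation}
 \label{eq:minors}
 \det(A^\beta)_{\kappa\kappa}=\det A_{(\beta\symd\kappa)(\beta\symd\kappa)}\big/\det A_{\beta\beta},
\end{equation}
where $\symd$ is the symmetric difference; see \cite{CPS1992} or \cite[Section~2]{Ghosh2026}.

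\begin{proposition}[The linear case]
 \label{prop:linear}
 The map $f(z)=Az$ satisfies \textup{(U)} if and only if $A\in\Ezerof$. It satisfies \textup{(Q)} if and only if $A\in\Qzero$.
\end{proposition}
\begin{proof}
 By Fubini's theorem, we may replace ``almost every $(a,b)$'' by ``almost every $q$'', where $q=Aa-b$. So (U) passes from $A$ to each $A^\beta$, and it implies $A\in\Ezerof$ by Lemma~\ref{lem:semi}.

 Conversely, let $A\in\Ezerof$, and let $q$ lie in no proper subspace spanned by columns of $I$ and $A$. Suppose that $z\in S(q,A)$ has support $\beta$, and put $w=Az+q$. The representation $q=w-Az$ uses at most $n$ columns, so it uses exactly $n$ independent ones. Hence $\det A_{\beta\beta}\ne0$ and $q^\beta>0$. A nonzero solution $x$ of $(q^\beta,A^\beta)$ would have $(A^\beta x)_i<0$ throughout its support, which semimonotonicity excludes. So $z$ is unique.

 Finally, the solvable $q$ form a closed set, and the feasible $q$ form a closed convex cone with nonempty interior. If these two sets differ by a null set, they are equal.
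\end{proof}

Thus Theorem~\ref{thm:main} contains \eqref{eq:stone}. Theorem~\ref{thm:obstruction} gives more, because it says where the unsolvable problems are.

\begin{theorem}[Local form of Stone's conjecture]
 \label{thm:local}
 Let $A\in\Ezerof$ and $\det A_{\kappa\kappa}<0$. Then every $p\ge0$ with $p_\kappa=0$ is a limit of vectors $q$ for which $(q,A)$ is feasible and has no solution.
\end{theorem}
\begin{proof}
 The matrix $A_{\kappa\kappa}$ has a negative real eigenvalue. The positive and negative parts of a corresponding eigenvector, extended by zeros, form a reversal of $f(z)=Az$. So there is a critical set $\alpha\subseteq\kappa$. By approximation, it suffices to treat vectors $p$ with $p_\alpha=0$ and $p_{\bar\alpha}>0$.

 By Proposition~\ref{prop:linear} there is a grid satisfying \eqref{eq:unique}. For large $t$, choose $d\in Y_{\bar\alpha}$ within distance $1$ of $-tp_{\bar\alpha}$. Theorem~\ref{thm:obstruction} gives $(v,u)\in T$ such that the LCP with constant vector $q(t)=Av-(u,d)$ is feasible and unsolvable. The same is then true for $q(t)/t$. Since $T$ is finite and independent of $t$, we have $q(t)/t\to p$.
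\end{proof}

\begin{corollary}[Sign propagation through a degenerate solution]
 \label{cor:signs}
 Let $A\in\Ezerof$, $z\in S(q,A)$ and $w=Az+q$. Suppose that $(q',A)$ is solvable whenever it is feasible and $q'$ is sufficiently close to $q$. Then all nonzero minors $\det A_{\beta\beta}$ with $\supp z\subseteq\beta\subseteq\{i:w_i=0\}$ have the same sign.
\end{corollary}
\begin{proof}
 Suppose that two such sets $\beta,\gamma$ give opposite signs, and put $\kappa=\beta\symd\gamma$. Then $\det(A^\beta)_{\kappa\kappa}<0$ by \eqref{eq:minors}. Moreover, $q^\beta=(z_\beta,w_{\bar\beta})$ is nonnegative and vanishes on $\kappa$. Theorem~\ref{thm:local}, applied to $A^\beta$ and $q^\beta$, contradicts the hypothesis.
\end{proof}

\begin{remark}[Relation to \cite{Ghosh2026} and \cite{MiriEffati}]
 The unsolvable problems in \cite[Section~5]{Ghosh2026} have constant vectors that stay bounded on the indices of the negative minor and are large elsewhere. Theorem~\ref{thm:local} shows that vectors of this kind exist for negative minors of every order and shape. Corollary~\ref{cor:signs} does not require the two minors to be joined by a chain of nonzero minors. Unlike the argument of \cite{MiriEffati}, it does not require the set of solvable $q$ to be convex.
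\end{remark}

\section{Stability of solution sets}
\label{sec:stability}

The following fact is known \cite{Facchinei1998,RavindranGowda2000}.

\begin{lemma}
 \label{lem:bounded}
 Let $f$ be a continuous $\Pzero$-function, and let $S_f(a,b)$ be nonempty and bounded. Then $S_f(a,b)$ is connected, and all problems sufficiently close to $(a,b)$ are solvable.
\end{lemma}
\begin{proof}
 Choose $c$ with $z<c$ for all $z\in S_f(a,b)$. Then $S_f(a,b)=\sol([a,c],b)\cap\{z<c\}$ is both closed and relatively open in the connected set $\sol([a,c],b)$. So the two sets are equal. By compactness, for $(a',b')$ close to $(a,b)$ the nonempty set $\sol([a',c],b')$ also lies in $\{z<c\}$, and hence in $S_f(a',b')$.
\end{proof}

In the next theorem, both the $\Pzero$ property and boundedness are conclusions.

\begin{theorem}[Existence and generic uniqueness imply stability]
 \label{thm:stable}
 Let $f$ be continuous and satisfy \textup{(U)}, and suppose that every strictly feasible problem is solvable. Then $f$ is a $\Pzero$-function. At every strictly feasible $(a,b)$, the set $S_f(a,b)$ is compact and connected, and the map $S_f$ is locally bounded and upper semicontinuous.
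\end{theorem}
\begin{proof}
 Each line $\{(a,b+te):t\in\RR\}$ contains at most one problem that is feasible but not strictly feasible. These problems form a measurable set, which is therefore null. So (Q) holds, and $f$ is a $\Pzero$-function by Theorem~\ref{thm:main}. The graph of $S_f$ is closed. In view of Lemma~\ref{lem:bounded}, it remains to prove local boundedness.

 Suppose that $(a^k,b^k)\to(a,b)$, where $(a,b)$ is strictly feasible, and that the points $z^k\in S_f(a^k,b^k)$ are unbounded. We may assume that $z^k\to\zeta\in[0,\infty]^n$, with some $\zeta_i=\infty$. Put $\gamma_0=\{i:\zeta_i>a_i\}$. For $i\in\gamma_0$ and large $k$ we have $f_i(z^k)=b_i^k$.

 Call $\gamma\subseteq\gamma_0$ \emph{admissible} if there is $y\in\Rp$ with
 \begin{equation}
  \label{eq:admissible}
  f_i(y)>b_i\quad(i\in\gamma),\qquad y_i\ge\zeta_i\quad(i\notin\gamma).
 \end{equation}
 By strict feasibility, $\gamma_0$ is admissible. Take a minimal admissible $\gamma$ and a corresponding $y$. The set $\gamma$ contains every $i$ with $\zeta_i=\infty$, so it is nonempty. Choose $(a',b')$ with
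 \[
  a'_i=0,\quad b_i<b'_i<f_i(y)\quad(i\in\gamma),\qquad
  a'_i=\zeta_i,\quad b'_i<\min(b_i,f_i(y))\quad(i\notin\gamma).
 \]
 This problem is strictly feasible, so it has a solution $x$. Condition \eqref{eq:admissible} holds with $x$ in place of $y$. By minimality, $x_i<\zeta_i$ for every $i\in\gamma$.

 Define $x^k$ by $x_i^k=z_i^k$ if $x_i=\zeta_i$, and $x^k_i=x_i$ otherwise. Then $x^k\to x$, and for large $k$ the following hold.
 \begin{itemize}
  \item If $i\in\gamma$, then $x_i^k<z_i^k$ and $f_i(x^k)>b_i^k=f_i(z^k)$.
  \item If $i\notin\gamma$ and $x_i>\zeta_i$, then $f_i(x)=b'_i<b_i$. Hence $x_i^k>z_i^k$ and $f_i(x^k)<b_i^k\le f_i(z^k)$.
 \end{itemize}
 The other coordinates of $x^k$ and $z^k$ agree. So $x^k,z^k$ is a reversal, a contradiction.
\end{proof}

\begin{corollary}[Maps with all problems solvable]
 \label{cor:STW}
 Let $f:\Rp\to\Rn$ be continuous, and consider the condition
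 \begin{equation}
  \label{eq:R0}
  \|\min(z,f(z))\|\to\infty\qquad\text{as }\|z\|\to\infty,\ z\ge0 .
 \end{equation}
 \begin{enumerate}[label=(\alph*)]
  \item Every problem $(a,b)$ is solvable and \textup{(U)} holds if and only if $f$ is a $\Pzero$-function satisfying \eqref{eq:R0}.
  \item Every problem $(a,b)$ has exactly one solution if and only if $f$ is a $\Pmat$-function satisfying \eqref{eq:R0}.
 \end{enumerate}
\end{corollary}
\begin{proof}
 Put $r(z)=\min(z,f(z))$. Every $z\ge0$ solves the problem $(\max(r(z),0),r(z))$. Conversely, if $z$ solves $(a,b)$, then $\min(a,b)\le r(z)\le\max(a,b)$. So \eqref{eq:R0} says exactly that $S_f$ maps bounded sets of data to bounded sets.

 (a) If all problems are solvable, then all are strictly feasible. With (U), Theorem~\ref{thm:stable} gives the $\Pzero$ property and, by compactness, \eqref{eq:R0}. Conversely, for a $\Pzero$-function satisfying \eqref{eq:R0}, the set of solvable problems is closed and contains $(0,f(0))$. It is open in $\Rp\times\Rn$ by Lemma~\ref{lem:bounded}, so it is the whole space. Proposition~\ref{prop:converse} gives (U).

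 (b) Two solutions $x,y$ of one problem satisfy
 \begin{equation}
  \label{eq:weak}
  (x_i-y_i)(f_i(x)-f_i(y))\le0\qquad\text{for all }i .
 \end{equation}
 Together with (a), this proves the ``if'' part. Now suppose that every problem has exactly one solution. By (a), $f$ is a $\Pzero$-function satisfying \eqref{eq:R0}. Let $x,y$ satisfy \eqref{eq:weak}. Both points lie in $\sol(B,b)$ for $B=[\min(x,y),\max(x,y)]$ and $b=\frac12(f(x)+f(y))$. This set is connected by Lemma~\ref{lem:box}(iii). It is finite by Lemma~\ref{lem:count}(ii), applied with the grid $\Rp\times\Rn$. Hence $x=y$.
\end{proof}

\begin{remark}
 For matrices, \eqref{eq:R0} is the $\mathbf R_0$ property $S(0,A)=\{0\}$. That a $\Pzero$-matrix with all problems solvable has this property is due to Aganagi\'c and Cottle \cite{AganagicCottle1979}. The linear case of (b) is the theorem of Samelson, Thrall and Wesler \cite{STW1958}. Existence under $\Pzero$ and a growth condition is a standard type of result; the point of the corollary is that both conditions are necessary.
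\end{remark}

\section{Examples}
\label{sec:examples}

\begin{example}[Condition (Q) is needed]
 Let $f(z)=(z_2,z_1)^t$. Its matrix is in $\Ezerof\setminus\Pzero$ \cite[Example~4.1]{Ghosh2026}. Take $B=[0,1]^2$ and $b\in(0,1)^2$. The box problem has the three solutions $(1,0)$, $(0,1)$ and $(b_2,b_1)$. The problems on the orthants with vertices $(0,0)$, $(1,0)$, $(0,1)$, $(1,1)$ are all feasible, and they have $1,0,0,1$ solutions. The alternating sum is $2=3-1$, in agreement with Lemmas~\ref{lem:count}(i) and~\ref{lem:location}(i).
\end{example}

\begin{example}[The lower bounds must vary]
 \label{ex:fixed}
 Let $D\subset\RR^2_+$ be the open disc of radius $1$ about $z^0=(2,2)^t$. Let $f$ be the identity outside $D$. Inside $D$, let it rotate each circle about $z^0$ through an angle that depends smoothly on the radius, equals $\pi$ for small radii, and vanishes for radii near $1$. If $b\in D$, then $S_f(0,b)=\{f^{-1}(b)\}$. Otherwise $S_f(0,b)=\{\max(b,0)\}$. So every problem $(0,b)$ has exactly one solution. But $f(z)=2z^0-z$ near $z^0$, and $f$ is not even semimonotone.
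\end{example}

\begin{example}[Solutions may escape to infinity]
 \label{ex:escape}
 Let $f(z)=(z_1,\,(z_1-1)^2z_2)^t$. Every problem is strictly feasible. A solution must have $z_1=\max(a_1,b_1)$. If this number is not $1$, there is exactly one solution, with $z_2=\max(a_2,\,b_2/(z_1-1)^2)$. So Theorem~\ref{thm:main} applies. However, there is no solution on the hypersurface $\{a_1<1,\ b_1=1,\ b_2>0\}$, and the solutions are unbounded near it. In particular, the solvability hypothesis of Theorem~\ref{thm:stable} cannot be weakened to (Q).
\end{example}

\begin{example}[Jacobians need not be in $\Qzero$]
 \label{ex:jacobian}
 Let $f(z)=((z_1-1)^3+z_2,\,z_2)^t$. Solving first for $z_2$ and then for $z_1$ shows that every problem has exactly one solution. Where $z_1=1$, the Jacobian matrix is $A=\left(\begin{smallmatrix}0&1\\0&1\end{smallmatrix}\right)$. For $q=(-1,1)^t$, the LCP $(q,A)$ is feasible. A solution would need $z_2\ge1$ by the first row and $z_2=0$ by the second. So $A\notin\Qzero$.
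\end{example}

The linear complementarity problem over a closed convex cone $C$, with dual cone $C^*$, asks for $z\in C$ with $Az+q\in C^*$ and $z^t(Az+q)=0$. It is feasible if the first two conditions can be met. The counterparts of the principal minors are the determinants of the bilinear form $(z',z)\mapsto z'^{\,t}Az$ on the linear spans of the faces of $C$. Their signs do not depend on the choice of bases.

\begin{example}[Failure on a polyhedral cone]
 \label{ex:cone}
 There are a polyhedral cone $C\subset\RR^7$ and a matrix $A$ such that every feasible problem is solvable, almost every feasible problem has exactly one solution, and the face determinants take both signs.

 \smallskip\noindent\emph{Construction.} Let $\sigma:\RR^2\to\RR^2$ send the unit vectors at the angles $0,\frac\pi4,\dots,\frac{7\pi}4$ to
 \[
  e_1,\quad e_2,\quad -e_1,\quad 0,\quad e_1,\quad -e_2,\quad -e_1,\quad 0,
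 \]
 and let it be linear on the eight sectors between them. Four sectors are mapped bijectively onto the four quadrants, two with positive and two with negative determinant. The other four are mapped into the first axis. Put
 \[
  h(x)=L\bigl(|x_1|+|x_2|+|x_1+x_2|+|x_1-x_2|\bigr).
 \]
 The function $h$ has a convex crease along each of the eight rays. So for large $L$, the function $h+\eta^t\sigma$ is convex for all $\|\eta\|_\infty\le1$; that is, $h$ is a control function for $\sigma$ in the sense of \cite{VeselyZajicek1989}. Then $h(x)+\|p-\sigma(x)\|_1$ is a maximum of convex functions of $(x,p)$, and
 \[
  C'=\{\,(x,p,v)\in\RR^2\times\RR^2\times\RR : v\ge h(x)+\|p-\sigma(x)\|_1\,\}
 \]
 is a polyhedral cone. Let $C=C'\times\RR^2$ and $A(x,p,v,\mu)=(\mu,0,0,p)$.

 \smallskip\noindent\emph{Solutions.} Write $q=(q_x,q_p,q_v,q_\mu)$. A point $(x,p,v,\mu)$ is a solution exactly when $p=-q_\mu$ and $(x,p,v)$ minimizes the linear form with coefficients $(\mu+q_x,q_p,q_v)$ over $C'$. Testing against the points $(0,p,\|p\|_1)\in C'$ shows that feasibility requires $q_v\ge\|q_p\|_\infty$.

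 Assume this inequality. For fixed $x$, the minimum over $(p,v)$ is attained at $(\sigma(x),h(x))$, and only there if the inequality is strict. The function $\psi=q_p^t\sigma+q_vh$ is convex. Hence any $x$ with $\sigma(x)=-q_\mu$, together with any $\mu\in-q_x-\partial\psi(x)$, gives a solution. Such an $x$ exists because $\sigma$ is onto. If $q_v>\|q_p\|_\infty$, all solutions arise in this way. If in addition $q_\mu$ has no zero entry, then $x$ is unique and lies in the interior of a sector, so $\mu$ is unique as well.

 \smallskip\noindent\emph{Determinants.} Let $R$ be a sector, and write $\sigma(x)=Mx$ and $h(x)=\ell(x)$ on $R$, with $\ell$ linear. The set $\{(x,Mx,\ell(x)):x\in R\}\times\RR^2$ is the face of $C$ on which the nonnegative form $v-\ell(x)$ vanishes. In the coordinates $(x,\mu)$, the bilinear form on its span has the matrix $\left(\begin{smallmatrix}0&I\\M&0\end{smallmatrix}\right)$. Its determinant is $\det M$, which takes both signs.
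\end{example}

\section{Discussion}
\label{sec:discussion}

Among continuous maps whose feasible problems $(a,b)$ are almost always solvable, the $\Pzero$-functions are exactly those whose solutions are almost always unique (Theorem~\ref{thm:main} and Proposition~\ref{prop:converse}). The proof rests on two features of the complementarity problem: it is a product of one-dimensional conditions, and feasibility is monotone in the data. Degree theory enters only on compact boxes. For matrices, the same argument locates the unsolvable problems that a negative minor forces (Theorem~\ref{thm:local}).

The examples show that the hypothesis cannot be restricted to a single orthant (Example~\ref{ex:fixed}), and that the orthant cannot be replaced by an arbitrary polyhedral cone (Example~\ref{ex:cone}). In the last example, many problems are infeasible. This leaves the following question open: \emph{if a linear complementarity problem over a polyhedral cone has a solution for every $q$, and exactly one for almost every $q$, must all its nonzero face determinants have the same sign?}

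\end{document}
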